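# The Exact Regret of Count-based Online Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based Online Preference Optimization (COPO) explores by adding the expected bonus $1/\sqrt{N+\lambda}$ to the DPO log-likelihood. Its published analysis concerns a different objective, in which a bonus is added to the estimated value. We determine the regret of the likelihood-plus-bonus objective itself. In a tabular problem with $D$ parameters, $T$ rounds and a small KL coefficient $\beta$, its worst-case regret under the best coefficient schedule is
$$\tilde\Theta\big(\min\{\sqrt{DT},\ D^{3/5}T^{2/5}\beta^{-1/5}\}\big).$$
This separates counts from the value incentive behind VPO and XPO, which we show cannot improve on $\sqrt{DT}$. Replacing $1/\sqrt N$ by $1/N$ lowers the exponent of $T$ to $1/3$, and no count bonus does better when $T\le D/\beta^5$. The remaining loss comes from averaging the bonus over prompts. Evaluated one prompt at a time, the same bonus attains the minimax rate $\tilde\Theta(\min\{\sqrt{DT},D/\beta\})$. All upper bounds extend to $d$-dimensional linear rewards with $D=d^2$.

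## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) lets a language model choose the responses on which it receives feedback. A popular way to make it explore is to add one term to the objective of Direct Preference Optimization (DPO; Rafailov et al., 2023). VPO, XPO and SELM add a *value incentive*, which favors reward models that promise a high optimal value (Cen et al., 2024; Xie et al., 2024; Zhang et al., 2024). COPO adds the expected *count bonus* of the policy and reports better empirical results than SELM (Bai et al., 2025).

Bai et al. motivate COPO by analyzing "estimated value plus bonus". To obtain an algorithm, they then replace the estimated value by the DPO log-likelihood. These two quantities lead to the same policy when there is no bonus, but not once a bonus is added. The resulting objective has no value term at all. It seeks a policy that fits the data and generates unfamiliar responses, and the argument from optimism does not apply to it. This raises the question: *what is the regret of the objective that COPO actually optimizes?*

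In this paper, we answer the question up to logarithmic factors. Let $\tau=\beta^2T/D$. KL regularization makes rates below $\sqrt{DT}$ possible once $\tau>1$. In that regime our tabular results are as follows.

| Exploration term | Best worst-case regret, in units of $D/\beta$ |
|---|---|
| Value incentive | at least $\tau^{1/2}$ |
| $1/\sqrt N$, averaged over prompts (COPO) | $\tau^{2/5}$ |
| $1/N$, averaged over prompts | $\tau^{1/3}$ |
| Any count bonus, averaged over prompts | at least $\min\{\tau^{1/3},1/\beta\}$ |
| $1/\sqrt N$ or $1/N$, one prompt at a time | $1$ (minimax) |

We make three contributions. (i) We prove that the COPO objective beats $\sqrt T$ for tabular and linear rewards, with no coverage assumption and no factor $e^{1/\beta}$. (ii) We prove matching tabular lower bounds for every coefficient schedule, and a polynomial separation from value incentives. (iii) We identify rare prompts as the obstruction to the minimax rate and show how to remove it.

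## 2 Preliminaries

Prompts $x$ and responses $y$ range over finite sets. The prompt distribution $\rho$ and the reference policy $\pi_{\rm ref}$ have full support. We take $T\ge2$ and $0<\beta\le1$.

**Preference Feedback.** COPO ranks each fresh response against responses stored with its prompt. We model this by one stored response $y_0(x)$, called the *anchor*. Given features $\phi$, put $\psi(x,y)=\phi(x,y)-\phi(x,y_0(x))\in\mathbb R^d$ and assume $\|\psi\|_2\le1$. Define
$$r_\theta=\langle\theta,\psi\rangle,\qquad \pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r_\theta(x,y)/\beta}.$$
In round $t$ we draw $x_t\sim\rho$ and $y_t\sim\pi_t(\cdot|x_t)$. We observe whether $y_t$ beats the anchor, which is a label $o_t\sim\mathrm{Ber}(\sigma(r_{\theta^\star}(x_t,y_t)))$. Here $\sigma$ is the sigmoid.

**Regret.** The KL-regularized value is maximized by $\pi^\star=\pi_{\theta^\star}$. At prompt $x$, a policy $\pi$ falls short of the optimum by $\mathrm{Gap}_x(\pi)=\beta\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x))$. We study
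$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\sum_x\rho(x)\,\mathrm{Gap}_x(\pi_t).$$

**DPO Loss and Pseudo-counts.** Write $\psi_i=\psi(x_i,y_i)$. The DPO loss of $\pi_\theta$ with weight decay is
$$L_t(\theta)=\sum_{i<t}\big[\log(1+e^{\langle\theta,\psi_i\rangle})-o_i\langle\theta,\psi_i\rangle\big]+\tfrac\lambda2\|\theta\|_2^2 .$$
Let $V_t=\lambda I+\sum_{i<t}\psi_i\psi_i^\top$. The width $w_t(x,y)=\|\psi(x,y)\|_{V_t^{-1}}$ is the inverse square root of a pseudo-count. It vanishes at the anchor.

**Two Models.** Set $\iota=\log(8dT)$ and $B=3000\iota^2$. We optimize over a set $\Theta$ in one of two models.

- *Linear.* Here $\|\theta^\star\|_2\le1$, $\Theta$ is the Euclidean ball of radius $B$, and $\lambda=d\iota$. We set $D=d^2$ and $\Gamma=80Bd\iota$.
- *Tabular.* There are $S$ prompts, each with $K$ responses besides the anchor, and their features $\psi$ are one-hot. Here $\|\theta^\star\|_\infty\le1$, $\Theta=[-B,B]^d$ and $\lambda=1$. We set $D=d=SK$ and $\Gamma=80B\iota$. Off the anchor, $w_t=(N_t+1)^{-1/2}$, where $N_t(x,y)$ is the visit count.

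In both models $\tau=\beta^2T/D$. We write $u\lesssim v$ if $u\le\iota^Cv$ for an absolute constant $C$.

## 3 Regret of Count-based Preference Optimization

### 3.1 The Objective

For an exponent $q\in[1,2]$, the algorithm plays $\pi_t=\pi_{\theta_t}$, where
$$\theta_t\in\arg\max_{\theta\in\Theta}\ -L_t(\theta)+\alpha\,\mathbb E_{x\sim\rho,\;y\sim\pi_\theta(\cdot|x)}\big[w_t(x,y)^q\big].\tag{1}$$
Ties may be broken by any rule based on the history. The case $q=1$ is the COPO objective. The case $q=2$ uses the inverse count, which is what COPO's coin-flipping network (Lobel et al., 2023) estimates before a square root is taken.

Objective (1) idealizes the implementation. It uses exact maximization, exact pseudo-counts, all past data, a fixed reference policy and the population prompt distribution.

### 3.2 Upper Bound

We begin with a standard type of likelihood estimate.

**Lemma 1.** *In the linear model, with probability at least $1-1/T$, the following holds for all $t\le T$ and $\theta\in\Theta$, where $v=\theta-\theta^\star$:*
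$$\max\Big\{\frac{\|v\|_{V_t}^2}{80B},\frac{\lambda\|v\|_2^2}4\Big\}-\Gamma\ \le\ L_t(\theta)-L_t(\theta^\star)\ \le\ \|v\|_{V_t}^2+\Gamma .$$
*In the tabular model, $L_t$ is a sum of one-dimensional losses. With the same probability, each of them satisfies these inequalities in its own coordinate.*

**Theorem 1.** *In either model, for each $q\in[1,2]$ there is a coefficient $\alpha$, depending only on the dimensions and on $T,\beta,q$, for which (1) satisfies*
$$\mathrm{Regret}(T)\lesssim\frac D\beta\min\big\{\tau^{1/2},\ \tau^{2/(4+q)}\big\}.$$

The proof is in Appendices A.2 and A.4. The first bound equals $\sqrt{DT}$. The second equals $D^{3/5}T^{2/5}\beta^{-1/5}$ for COPO and $D^{2/3}(T/\beta)^{1/3}$ for the inverse count.

**Why does it work without optimism?** The true parameter is a competitor in (1), and it fits the data almost as well as any other. Hence the selected policy is almost as novel as $\pi^\star$. The novelty of the policies we play is used up by playing them, so $\pi^\star$ must become familiar too. The improvement over $\sqrt T$ comes from a cancellation: the probability mass that $\pi_t$ and $\pi^\star$ share contributes equally to both bonus terms.

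### 3.3 Lower Bounds

In the tabular model we consider two families of objectives:
$$-L_t(\theta)+\mathbb E_{x\sim\rho,\;y\sim\pi_\theta}\big[g_t(N_t(x,y))\,\mathbf 1\{y\ne y_0(x)\}\big],\tag{2}$$
$$-L_t(\theta)+\alpha_t\,\mathbb E_{x\sim\rho}\Big[\beta\log\sum_y\pi_{\rm ref}(y|x)e^{r_\theta(x,y)/\beta}\Big].\tag{3}$$
Each $g_t$ is a nonnegative, nonincreasing function, and $\alpha_t\ge0$. The schedules are fixed in advance and may vary arbitrarily with $t$.

The bracket in (3) equals $-\beta\log(\pi_\theta(y_0|x)/\pi_{\rm ref}(y_0|x))$. It is the value incentive of VPO with the anchor as calibration policy, and also the population form of the XPO term for these comparisons.

**Theorem 2.** *Consider the tabular model with uniform $\pi_{\rm ref}$, even $S$, $T\ge D$ and $8\beta\iota\le1$. In each case below there is a prompt distribution such that every algorithm of the stated kind has, for some $\theta^\star$,*
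$$\mathrm{Regret}(T)\gtrsim\frac D\beta\min\{\tau^{1/2},H\}.$$

*(a) For an arbitrary algorithm, $H=1$.*

*(b) For (2) with $g_t(N)=\alpha_t(N+1)^{-q/2}$ and a given $q\in[1,2]$, $H=\tau^{2/(4+q)}$.*

*(c) For (2) with arbitrary $g_t$, $H=\min\{\tau^{1/3},1/\beta\}$.*

*(d) For the value incentive (3), $H=\tau^{1/2}$.*

The proof is in Appendix A.5. Part (a) is a routine benchmark. Part (b) matches Theorem 1 in all of $S,K,T,\beta$. Part (c) shows that the inverse count is an optimal shape of bonus when $T\le D/\beta^5$. Part (d) shows that counts beat value incentives by a factor $\tau^{1/10}$ for $q=1$ and $\tau^{1/6}$ for $q=2$, up to logarithms.

The condition $8\beta\iota\le1$ says that the horizon is at most exponential in $1/\beta$. This is the regime in which exploration matters, since greedy sampling already has logarithmic regret with a factor $e^{O(1/\beta)}$ (Wu et al., 2025).

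**Where does $2/5$ come from?** Informally, let $A=\alpha\beta/S$ and $q=1$. At a typical prompt, take a response with gap $\beta$ and count $k/\beta^2$. Promoting it costs about $k$ in loss and earns about $A/\sqrt k$ in bonus. It is therefore sampled until $k\approx A^{2/3}$, and all such responses together cost $(D/\beta)A^{2/3}$.

At a prompt that is $A$ times rarer, the bonus pays for only about one unit of loss, so an error of order $\beta$ can persist. These prompts can have total probability of order $1/A$, and then they cost $T\beta/A=(D/\beta)\tau/A$. The two costs balance at $A=\tau^{3/5}$.

### 3.4 Prompt-wise Bonus

This conflict disappears if a prompt's bonus is not multiplied by its frequency. Let $\pi_t(\cdot|x)=\pi_{\theta_t(x)}(\cdot|x)$, where
$$\theta_t(x)\in\arg\max_{\theta\in\Theta}\ -L_t(\theta)+\alpha\,\mathbb E_{y\sim\pi_\theta(\cdot|x)}\big[w_t(x,y)^q\big].\tag{4}$$
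Each round requires solving (4) only at $x=x_t$, and $\rho$ need not be known.

**Theorem 3.** *In either model, for each $q\in[1,2]$ there is a coefficient $\alpha$, depending only on the dimensions and on $T,\beta,q$, for which (4) satisfies*
$$\mathrm{Regret}(T)\lesssim\min\{\sqrt{DT},\ D/\beta\}.$$

The proof is in Appendices A.3 and A.4. Suppose the learner underestimates a set of responses whose $\pi^\star$-probability is as small as $1/T$. Reflecting its error through $\theta^\star$ and stretching it by $O(\log T)$ gives a policy with half its mass on underestimated responses. That policy fits the data nearly as well and is much more novel, so the learner would have preferred it.

In the tabular model this rate is minimax by Theorem 2(a). There, (4) gives the same policies as (1) with uniform prompt weights and a rescaled coefficient. Thus the unmodified COPO objective is minimax optimal when all prompts are equally likely.

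## 4 Related Works

**Exploration terms for DPO.** Biasing the likelihood toward high value goes back to Kumar and Becker (1982). VPO and XPO apply this idea to RLHF and obtain $\sqrt T$-type guarantees. We borrow their first step, which compares the maximizer with the true parameter. The closest analysis with a count-like term is DEPO (Zhang et al., 2026). It places an elliptical bonus inside a value-type incentive and bounds a preference regret by $\tilde O(\sqrt T)$. We know of no earlier bound below $\sqrt T$ for these objectives that is free of coverage assumptions and of factors $e^{1/\beta}$.

Li and Yan (2025) prove lower bounds for value incentives that arise from uninformative comparisons. In Theorem 2(d) the rewards are bounded, every comparison of a non-anchor response is informative, and the cause is unequal prompt frequency. Li et al. (2025) study whether such terms are optimistic in a gradient sense.

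**Fast rates and uncertainty sampling.** Zhao et al. (2025) obtain logarithmic KL-regularized regret by fitting a reward and then adding a confidence bonus. Our Lemma 2 adapts their squared-error bound for optimistic estimates. Ji et al. (2026) identify the minimax rate for one prompt with reward feedback, and Wang et al. (2026) give optimistic algorithms for preference feedback. The rates in Theorem 3 are those of such two-stage methods. What is new there is that likelihood plus novelty attains them.

Querying the most uncertain among plausible candidates appears in Saha (2021) and Xiong et al. (2024). Objective (1) is a penalized form of that idea, and Theorem 2 measures the cost of using one penalty for all prompts.

## 5 Conclusion

This paper shows that the COPO objective has regret exponent $2/5$, strictly between that of value incentives and the minimax rate. Removing the square root improves the exponent to $1/3$, and removing the prompt average attains the minimax rate. Our lower bounds do not cover data-dependent coefficients, and we have not shown that the dependence on $d$ is tight for linear rewards. The results are theoretical, and the logarithmic factors are not optimized.

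## A Theoretical Proof

### A.1 Basic Estimates

**Proof of Lemma 1.** The noise $\xi_i=\sigma(\langle\theta^\star,\psi_i\rangle)-o_i$ is conditionally $\frac12$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i<t}\xi_i\psi_i\Big\|_{V_t^{-1}}^2\le\tfrac14\log\frac{\det V_t}{\lambda^d}+\tfrac12\log\frac1\delta .$$
In the linear model take $\delta=1/T$, so that the right side is at most $d\iota$. Since $\|\lambda\theta^\star\|_{V_t^{-1}}\le\sqrt\lambda$, the quantity $\zeta=\|\nabla L_t(\theta^\star)\|_{V_t^{-1}}$ satisfies $\zeta^2\le4d\iota=\Gamma/(20B)$. In the tabular model apply the same bound to each coordinate with $\delta=1/(dT)$. This gives $\zeta^2\le4\iota=\Gamma/(20B)$ in each coordinate, and the rest of the proof is identical.

Write
$$L_t(\theta)-L_t(\theta^\star)=\langle\nabla L_t(\theta^\star),v\rangle+Q,\qquad Q=\sum_{i<t}h_i(\langle v,\psi_i\rangle)+\tfrac\lambda2\|v\|_2^2,$$
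where $h_i$ is the first-order Taylor remainder of the $i$-th logistic loss. Since $\sigma'\ge1/10$ on $[-2,2]$, we have $h_i(z)\ge z^2/20$ for $|z|\le1$. Convexity then gives $h_i(z)\ge|z|/20$ for $|z|\ge1$. Thus $z^2/(40B)\le h_i(z)\le z^2/8$ for $|z|\le2B$, and
$$\max\{\|v\|_{V_t}^2/(40B),\ \lambda\|v\|_2^2/2\}\le Q\le\|v\|_{V_t}^2/2 .$$
The linear term has absolute value at most $\zeta\sqrt{40BQ}\le Q/2+\Gamma$. Both inequalities follow. ∎

**Lemma 2.** *Fix a prompt and let $\pi\propto\pi^\star e^{f/\beta}$. If $\pi^\star(f<-\epsilon)\le1/T$, then $\mathrm{Gap}(\pi)\le\mathbb E_\pi f+\epsilon+2/T$. If also $\epsilon\le\beta$, then $\mathrm{Gap}(\pi)\le\mathbb E_\pi f^2/\beta+2/T$.*

*Proof.* Let $Z=\mathbb E_{\pi^\star}e^{f/\beta}$ and $E=\{f\ge-\epsilon\}$. Then $\mathrm{Gap}(\pi)=\mathbb E_\pi f-\beta\log Z$ and $-\log\pi^\star(E)\le2/T$. The first claim follows from $Z\ge\pi^\star(E)e^{-\epsilon/\beta}$.

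For the second, put $u=f/\beta$. The polynomial $1-u+u^2$ is positive, and it is at least $e^{-u}$ for $u\ge-1$. Therefore
$$\pi^\star(E)/Z=\mathbb E_\pi[e^{-u}\mathbf 1_E]\le1-\mathbb E_\pi u+\mathbb E_\pi u^2 .$$
Take logarithms and use $\log(1+z)\le z$. ∎

We also use the elliptical potential bound $\sum_tw_t(x_t,y_t)^2\le2d\iota$ (Abbasi-Yadkori et al., 2011, Lemma 11). In the tabular model, the rounds with a given prompt contribute at most $K\iota$ to this sum, by summing harmonic series.

In A.2–A.4 we work on the event of Lemma 1. Every gap is at most $4B$, so the complement contributes at most $4B\lesssim1$ to the regret. This is absorbed because each claimed bound is at least $1$. Within a round we write $w=w_t$.

### A.2 Proof of Theorem 1: Linear Model

Let $P$ and $P^\star$ be the joint laws of $(x,y)$ under $\pi_t$ and $\pi^\star$. Let $\mu=P-P^\star$, with positive and negative parts $\mu_\pm$. Put $v=\theta_t-\theta^\star$ and $f=\langle v,\psi\rangle$. With sums over $(x,y)$, define
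$$G=\sum\mu f,\quad\chi=\sum\frac{\mu^2}{\max(P,P^\star)},\quad U=\sum\mu_+w^q,\quad U'=\sum\mu_-w^q,\quad\omega^2=\mathbb E_Pw^2 .$$

The function $\beta\log(P/P^\star)-f$ depends only on $x$, and $\mu$ sums to zero at each prompt. Hence $G=\beta\,\mathrm{KL}(P\|P^\star)+\beta\,\mathrm{KL}(P^\star\|P)$, which bounds the regret of the round. The inequality $(a-b)\log(a/b)\ge(a-b)^2/\max(a,b)$ gives
$$\chi\le\min\{2,G/\beta\}.$$
Since $0\le\mu_+/P\le1$, Hölder's inequality under $P$ gives
$$U\le\min\{1,\chi\}^{1-q/2}\,\omega^q.\tag{5}$$

Comparing $\theta_t$ with $\theta^\star$ in (1) yields $L_t(\theta_t)-L_t(\theta^\star)\le\alpha(U-U')$. By Lemma 1,
$$\max\Big\{\frac{\|v\|_{V_t}^2}{80B},\frac{\lambda\|v\|_2^2}4\Big\}+\alpha U'\le\kappa^2:=\alpha U+\Gamma.\tag{6}$$
Thus $|f|\lesssim\kappa w$ and $U+U'\le2\kappa^2/\alpha$. Since $\sum|\mu|\le2$, Hölder's inequality gives
$$G\lesssim\kappa\sum|\mu|w\lesssim\kappa(\kappa^2/\alpha)^{1/q}.\tag{7}$$
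Define $A=\alpha\beta^q/\Gamma^{1+q/2}$ and $w_1=(\Gamma/\alpha)^{1/q}$, so that $\sqrt\Gamma w_1=\beta A^{-1/q}$.

**Slow bound.** By (5), $\kappa^2\le\Gamma(1+(\omega/w_1)^q)$. Since $1+q/2\le2$, inequality (7) implies
$$G\lesssim\sqrt\Gamma w_1\Big(1+\frac{\omega^2}{w_1^2}\Big)=\beta A^{-1/q}+\frac\Gamma\beta A^{1/q}\omega^2.\tag{8}$$

**Fast bound.** We claim that
$$G\lesssim\frac\beta A+\frac\Gamma\beta\big(1+A^{2/(2+q)}\big)\omega^2.\tag{9}$$

Suppose first that $\alpha U\ge\Gamma$, so that $\kappa^2\le2\alpha U$. By (7), (5) and the bound on $\chi$,
$$G\lesssim\sqrt\alpha\,U^{(2+q)/(2q)}\le\sqrt\alpha\,\omega^{(2+q)/2}(G/\beta)^{(2-q)/4}.$$
Solving for $G$ gives $G\lesssim\beta(\alpha/\beta^2)^{2/(2+q)}\omega^2=\Gamma A^{2/(2+q)}\omega^2/\beta$.

Suppose next that $\alpha U<\Gamma$. Then $|f|\lesssim\sqrt\Gamma w$ and $U'\le2w_1^q$. We split the sum defining $G$.

- On $\{P^\star\le2P\}$, Cauchy–Schwarz gives $\sum|\mu|w\le\sqrt{2\chi}\,\omega$.
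- On $\{P^\star>2P\}$ we have $|\mu|=\mu_-\le2\mu^2/P^\star$. So $|\mu|$ has mass at most $2\chi$ there, and Hölder's inequality gives $\sum|\mu|w\le(2\chi)^{1-1/q}(U')^{1/q}$.

Consequently
$$G\lesssim\sqrt{\Gamma G/\beta}\;\omega+(G/\beta)^{1-1/q}\beta A^{-1/q}.$$
If the first term is the larger, then $G\lesssim\Gamma\omega^2/\beta$. Otherwise $G\lesssim\beta/A$. This proves (9).

**Summation.** The potential bound gives $\Gamma\,\mathbb E\sum_t\omega_t^2\lesssim D$, and $T\beta=\tau D/\beta$. Hence
$$\mathrm{Regret}(T)\lesssim1+\frac D\beta\min\Big\{A^{1/q}+\tau A^{-1/q},\ \ 1+A^{2/(2+q)}+\frac\tau A\Big\}.\tag{10}$$
Choose $A=\tau^{q/2}$ if $\tau\le1$, and $A=\tau^{(2+q)/(4+q)}$ otherwise. ∎

### A.3 Proof of Theorem 3: Linear Model

Fix a round and a prompt. The one-round estimates of A.2 apply with $\rho$ replaced by the point mass at that prompt. The potential bound still controls $\omega^2$ after averaging over prompts and summing over rounds. For $\tau\le1$, the result therefore follows from (8) with $A=\tau^{q/2}$.

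For $\tau>1$, it suffices to find $A\lesssim1$ such that $\mathrm{Gap}\lesssim\Gamma\omega^2/\beta+1/T$. When $\omega\ge w_1$, this follows from (8).

Suppose $\omega<w_1$. Then (6) gives $\|v\|_{V_t}^2\le160B\Gamma$ and $\|v\|_2^2\le640B$. Set
$$s=2\log(2T),\qquad\theta'=\theta^\star-sv .$$
This parameter is feasible, because $\|\theta'\|_2\le1+2\iota\sqrt{640B}\le B$.

Assume that $\pi^\star(f<-\beta)>1/T$. The policy $\pi_{\theta'}$ has unnormalized weights $\pi^\star e^{-sf/\beta}$. These total at most $2T$ on $\{f\ge-\beta/2\}$ and at least $4T$ on $\{f<-\beta\}$. So at least half the mass of $\pi_{\theta'}$ lies where $|f|>\beta/2$, and there $w\ge\beta/(2\|v\|_{V_t})$. Optimality in (4) and Lemma 1 give
$$\frac\alpha2\Big(\frac\beta{2\|v\|_{V_t}}\Big)^q\le\alpha\omega^q+L_t(\theta')-L_t(\theta_t(x))\le3\Gamma+s^2\|v\|_{V_t}^2\lesssim\Gamma .$$
Hence $A\le\iota^{C_0}$ for an absolute constant $C_0$.

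Choose $A=2\iota^{C_0}$. The assumption is then impossible, and Lemma 2 gives $\mathrm{Gap}\le\|v\|_{V_t}^2\omega^2/\beta+2/T$, as required. ∎

### A.4 Proof of Theorems 1 and 3: Tabular Model

Both objectives separate over prompts. At one prompt, the chosen reward vector $\hat r$ maximizes
$$-\sum_y\ell_y(r_y)+a\,\mathbb E_{\pi_r}w^q,$$
where $\ell_y$ is the loss of coordinate $y$. The weight is $a=\alpha\rho(x)$ for (1) and $a=\alpha$ for (4). The anchor's reward is always zero.

Let $m_y$ minimize $\ell_y$ on $[-B,B]$. Lemma 1 gives
$$|m_y-r_y^\star|\lesssim w_y,\qquad|m_y-r_y^\star|\le2\sqrt\Gamma\le B/2,$$
$$\ell_y(r)-\ell_y(m_y)\le(r-r_y^\star)^2/w_y^2+2\Gamma\quad\text{for }|r|\le B.\tag{11}$$

**Lemma 3.** *Let $A=a\beta^q$ and $\omega^2=\mathbb E_{\pi_{\hat r}}w^2$. There is $A_0\lesssim1$, depending only on $\iota$, such that*
$$\mathrm{Gap}(\pi_{\hat r})\lesssim\min\{A^{1/q},A^{2/(2+q)}\}\frac{\omega^2}\beta+\beta A^{-1/q}\mathbf 1\{A<A_0\}+\frac1T .$$

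*Proof.* Put $f=\hat r-r^\star$ and $\kappa^2=1+a\omega^q$. Comparing $\hat r$ with $m$ shows that $\ell_y(\hat r_y)-\ell_y(m_y)\le a\omega^q$ for every $y$. By Lemma 1, $|f_y|\lesssim\kappa w_y$.

Take a non-anchor response $y$ with $\pi^\star(y)\ge1/(KT)$, and define
$$h_0=\max\{m_z-r_z^\star:w_z<w_y\},\qquad h=h_0+\beta\log(KT).$$
The maximum includes the anchor, so $0\le h_0\le B/2$ and $h_0\lesssim w_y$. Let $r'$ equal $m$, except that $r'_y=r_y^\star+h$. This vector is feasible.

Consider the unnormalized weights $\pi^\star e^{(r'-r^\star)/\beta}$. Response $y$ has weight at least $e^{h_0/\beta}$, and the responses with $w_z<w_y$ have total weight at most $e^{h_0/\beta}$. Hence $\pi_{r'}(w\ge w_y)\ge1/2$. Comparing $\hat r$ with $r'$ and using (11),
$$\tfrac12aw_y^q\le a\omega^q+h^2/w_y^2+2\Gamma\lesssim a\omega^q+1+\beta^2/w_y^2 .$$
It follows that
$$w_y\lesssim\omega+\bar w,\qquad\bar w:=\beta\max\{A^{-1/q},A^{-1/(2+q)}\}.$$

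The remaining non-anchor responses have $\pi^\star$-mass at most $1/T$. So Lemma 2 applies with $\epsilon=\iota^{C_1}\kappa(\omega+\bar w)$ for an absolute constant $C_1\ge0$, and it gives $\mathrm{Gap}\lesssim\epsilon+1/T$. Write $u=\omega/\bar w$.

If $A\le1$, then $a\bar w^q=1$ and $\kappa\le1+u^{q/2}$. Thus $\epsilon\lesssim\bar w(1+u^2)=\beta A^{-1/q}+A^{1/q}\omega^2/\beta$.

If $A>1$, then $\bar w<\beta$ and $a\bar w^q=\beta^2/\bar w^2$. Thus
$$\kappa\bar w\le\bar w+\beta u^{q/2},\qquad\epsilon\le\iota^{C_1}(\bar w+\beta u^{q/2})(1+u),\qquad\beta u^2=A^{2/(2+q)}\omega^2/\beta .$$
Set $\eta=(4\iota^{C_1})^{-2}$ and $A_0=\eta^{-4}$. There are three cases.

- If $u\ge\eta$, then $\epsilon\lesssim\beta u^2$.
- If $u<\eta$ and $A<A_0$, then $\epsilon\lesssim\beta\lesssim\beta A^{-1/q}$.
- If $u<\eta$ and $A\ge A_0$, then $\bar w\le\eta\beta$, and so $\epsilon\le\beta$. The second part of Lemma 2 gives $\mathrm{Gap}\lesssim\kappa^2\omega^2/\beta+1/T\lesssim\beta u^2+1/T$. ∎

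Let $A_x$ be the value of $A$ at prompt $x$. Summing Lemma 3 over rounds and prompts gives
$$\mathrm{Regret}(T)\lesssim1+\sum_x\Big[\frac K\beta\min\{A_x^{1/q},A_x^{2/(2+q)}\}+T\beta\rho(x)A_x^{-1/q}\mathbf 1\{A_x<A_0\}\Big].$$

For (4), all $A_x$ equal $\alpha\beta^q$. Choose this value to be $\tau^{q/2}$ if $\tau\le1$, and $A_0$ otherwise. This proves Theorem 3.

For (1), let $A=\alpha\beta^q/S$ be the average of the $A_x$. By concavity, the first terms sum to at most $(D/\beta)\min\{A^{1/q},A^{2/(2+q)}\}$. Since $\rho(x)=A_x/(SA)$, the second terms sum to
$$\frac{T\beta}{SA}\sum_xA_x^{1-1/q}\mathbf 1\{A_x<A_0\}\le T\beta\min\{A^{-1/q},A_0/A\}.$$
This gives (10), and Theorem 1 follows with the same choices of $A$. ∎

### A.5 Proof of Theorem 2

Put $\Delta_0=8\beta\iota\le1$. Suppose that at prompt $x$ one response has a reward at least $\Delta\ge\Delta_0$ above all the others, and let $F$ be the set of the others. Then $\pi^\star(F|x)\le Ke^{-\Delta/\beta}$. Apply the inequality $\mathrm{KL}(\pi\|\pi^\star)\ge\mathbb E_\pi h-\log\mathbb E_{\pi^\star}e^h$ to $h=\frac\Delta{2\beta}\mathbf 1_F$. This gives
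$$\mathrm{Gap}_x(\pi)\ge\frac\Delta2\pi(F|x)-\beta Ke^{-\Delta/(2\beta)}\ge\frac\Delta2\Big(\pi(F|x)-\frac1{8T}\Big).\tag{12}$$

**A testing bound.** Fix a prompt $x$, the rewards at all other prompts, a horizon $n\le T$ and $\Delta\in[\Delta_0,1]$. In instance $0$, every non-anchor response at $x$ has reward $-\Delta$. Instance $j$ changes the reward of response $j$ to $+\Delta$. Let $N_j$ count the draws of $(x,j)$ in the first $n$ rounds, and set
$$\bar N=\frac1K\sum_j\mathbb E_0N_j,\qquad E_j=\Big\{\sum_{t\le n}\pi_t(j|x)\ge n/2\Big\}.$$
By (12), prompt $x$ contributes regret at least $\rho(x)n\Delta/8$ on $E_j$ in instance $0$. The same holds on $E_j^c$ in instance $j$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\Delta\tanh(\Delta/2)\,\mathbb E_0N_j\le\Delta^2\mathbb E_0N_j/2$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With Jensen's inequality, it yields
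$$\frac1K\sum_j\big[\mathbb P_0(E_j)+\mathbb P_j(E_j^c)\big]\ge\tfrac12e^{-\bar N\Delta^2/2}.\tag{13}$$

**Part (a).** Take $\rho$ uniform, $n=\min\{T,\lfloor D/\Delta_0^2\rfloor\}$ and $\Delta=\sqrt{D/n}\in[\Delta_0,1]$. Then $\bar N\le n/D=\Delta^{-2}$. Independently at each prompt, choose instance $0$ with probability $1/2$ and each other instance with probability $1/(2K)$. By (13), the average regret is at least a constant times $n\Delta=\sqrt{Dn}\gtrsim\min\{\sqrt{DT},D/\beta\}$.

**Parameters for parts (b)–(d).** Let $p=1+q/2$ in (b), $p=2$ in (c) and $p=1$ in (d). Define
$$\tau_0=T\Delta_0^2/D=64\iota^2\tau,\qquad k=\tau_0^{1/(1+p)},\qquad A=18\Gamma k^p,\qquad n_0=\lceil192/\Delta_0^2\rceil .$$
Then $\tau_0/A=k/(18\Gamma)$ and $(n_0+1)\Delta_0^2\le194$. Set
$$(n_1,\Delta_1)=\begin{cases}(\lfloor kn_0\rfloor,\ \Delta_0)&\text{in (b) and (d)},\\ (n_0,\ \min\{1,k\Delta_0\})&\text{in (c)}.\end{cases}$$
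In every case $H\le k$. If $k\le C\Gamma$, for an absolute constant $C\ge1$ chosen below, then the claim follows from (a). So assume $k>C\Gamma$.

Half the prompts are *rare*, each with probability $\rho_0=1/(SA)$. The others are *frequent* and share the remaining mass equally, so each has probability at least $1/S$.

Call round $t$ *high* if $g_t(n_0)>SA$ in (b) and (c), or if $\alpha_t\Delta_0>SA$ in (d). Call it *low* otherwise. The number $M$ of high rounds is deterministic.

**Case 1: $M\le Dn_0A$.** We show that rare prompts are explored too little. Apply the testing bound at a rare prompt with $n=T$ and $\Delta=\Delta_0$, and work in instance $0$.

Call a count $N\ge1$ *atypical* for $j$ if its first $N$ comparisons have win frequency above $\sigma(-3\Delta/4)$. Since $\sigma'\ge1/6$ on $[-1,1]$, Hoeffding's inequality bounds the expected number of atypical counts by
$$\sum_{N\ge1}e^{-N\Delta^2/288}\le288/\Delta^2\le3n_0/2 .$$

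Consider a low round in which $j$ has a typical count $N\ge n_0$. For $r\ge-\Delta/2$, convexity gives
$$\ell_j'(r)\ge\ell_j'(-\Delta/2)\ge N\Delta/24-\Delta/2\ge N\Delta/48\ge4/\Delta .$$
Suppose $\hat r_j>-\Delta/4$, and lower it to $-\Delta/2$, a distance $h>\Delta/4$. The loss falls by at least $4h/\Delta>1$. The count term in (2) falls by at most $\rho_0g_t(N)\le1$, because every other response gains probability. The value term in (3) falls by at most $\rho_0\alpha_th\le h/\Delta$. Either way the objective increases, a contradiction. Hence $\pi_t(j|x)\le e^{-\Delta/(4\beta)}\le1/T$ in such a round.

We now count the expected draws of $j$. There are at most $n_0$ at counts below $n_0$, at most $3n_0/2$ at atypical counts, and at most one in the remaining low rounds. High rounds add at most $M\rho_0\le Kn_0$ over all $j$. Therefore $\bar N\le4n_0$, and the right side of (13) is at least an absolute constant $c_0>0$.

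Next, $\rho_0T=K\tau_0/(A\Delta_0^2)\ge k/(18\Gamma\Delta_0^2)$. Markov's inequality gives
$$\frac1K\sum_j\mathbb P_0(E_j)\le\frac{2\bar N}{\rho_0T}\le\frac{c_0}2$$
when $C$ is large enough. Thus $K^{-1}\sum_j\mathbb P_j(E_j^c)\ge c_0/2$, whatever the rewards at the other prompts.

Choose $j$ independently and uniformly at each rare prompt, and set all rewards at frequent prompts to zero. The average regret is at least
$$\frac S2\cdot\frac{\rho_0T\Delta_0}8\cdot\frac{c_0}2\gtrsim\frac{Dk}\beta .$$

**Case 2: $M>Dn_0A$.** We show that frequent prompts are explored too much. Note that $M\ge Dn_1$. Give every non-anchor response reward $-\Delta_1$, fix a frequent prompt $x$, and let $F$ be its set of non-anchor responses.

We claim that, on the event of Lemma 1, $\pi_t(F|x)\ge1/4$ in every high round in which the smallest count in $F$ is at most $n_1$. Suppose not, and let $j$ have the smallest count. If the anchor is given weight $1$, the total weight of all responses is below $4/3$.

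- In (b) and (c), raise $\hat r_j$ to $0$. Then $j$ has probability at least $3/7$, and it carries the largest bonus. The bonus term grows by at least $(\frac37-\frac14)g_t(n_1)/S\ge g_t(n_1)/(6S)$. By (11), the loss grows by at most $(n_1+1)\Delta_1^2+2\Gamma$.
  - In (b), $g_t(n_1)\ge k^{-q/2}g_t(n_0)$. The gain exceeds $3\Gamma k$ and the cost is at most $194k+2\Gamma$.
  - In (c), the gain exceeds $3\Gamma k^2$ and the cost is at most $194k^2+2\Gamma$.
- In (d), raise $\hat r_j$ to $\Delta_0$. The bracket in (3) grows by at least $\Delta_0-\beta\log\frac43\ge\Delta_0/2$. The gain exceeds $9\Gamma k$, and by (11) the cost is at most $776k+2\Gamma$.

Since $\Gamma\ge194$ and $k\ge1$, each change increases the objective. This proves the claim.

Let $R_x$ be the total number of non-anchor draws at $x$. Suppose $\mathbb ER_x<Kn_1/4$. By Markov's inequality, with probability at least $3/4-1/T\ge1/4$ the event of Lemma 1 holds and $R_x\le Kn_1$. On this event the smallest count never exceeds $n_1$, so the claim applies in every high round. Hence
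$$\mathbb ER_x=\rho(x)\,\mathbb E\sum_t\pi_t(F|x)\ge\frac M{16S}\ge\frac{Kn_1}{16}.$$
Thus $\mathbb ER_x\ge Kn_1/16$ whether or not the supposition holds. Summing (12) over the frequent prompts,
$$\mathrm{Regret}(T)\ge\frac{\Delta_1}2\Big(\frac{Dn_1}{32}-\frac18\Big)\gtrsim Dn_1\Delta_1 .$$
This is $\gtrsim Dk/\beta$ in (b) and (d), and $\gtrsim(D/\beta)\min\{k,1/\beta\}$ in (c).

In both cases some $\theta^\star$ has regret $\gtrsim(D/\beta)H$, which completes the proof. ∎
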